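# Nonlinear Is Easier than Linear: Structure Discovery without Sparsity under Gaussian Designs with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure discovery asks which covariates of an additive model act nonlinearly, which act linearly, and which do not act at all. When the dimension $d$ far exceeds the sample size $n$, existing error guarantees rely on a known covariate law or on sparsity. We show that the nonlinear part of the problem needs neither when the covariates are standardized and jointly Gaussian. We assume known bounds on the eigenvalues of their covariance matrix and on marginal and conditional fourth moments of the response. All components may be nonzero, and the covariance matrix and its inverse may both be dense and unknown.

Our polynomial-time procedure, DS-LAND, selects nonlinear variables with false discovery rate (FDR) control for every $n$ and $d$. It detects a component of Sobolev smoothness $\alpha$ whose distance from linearity, on a fixed interval, exceeds a large multiple of $(\sqrt{\log d}/n)^{2\alpha/(4\alpha+1)}+\sqrt{\log d/n}$. For $n\le d\le e^n$, this rate cannot be improved even with independent covariates and one active variable. In the same model, when $d\gg n^2$, every FDR-controlling selector of linear variables has trivial power against a slope of constant size. Finally, for $n^3\le d\le e^{\sqrt n}$, the average curvature of a component is root-$n$ estimable exactly when the number of nonlinear variables is $O(n/\log^{3/2}d)$.

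## Introduction

A partially linear model keeps simple slopes for some covariates and gives flexible curves to the others. Zhang, Cheng, and Liu (2011) proposed the Linear And Nonlinear Discoverer (LAND) to learn this division from data. Wang et al. (2025) asked for FDR control of its linear and nonlinear discoveries, and for high power in dimensions up to $e^n$. Their procedure builds on knockoffs (Barber and Candès 2015; Candès et al. 2018; Dai, Lyu, and Li 2023). Exact model-X knockoffs require the covariate law, and their power analysis also imposes incoherence conditions. This raises a basic question: how much of the structure can be discovered when the covariance is unknown and nothing is sparse?

For linear effects the known answer is discouraging. With an unknown Gaussian design and $s$ nonzero coefficients, the minimax rate for inference on one coefficient is $n^{-1/2}+s\log d/n$ (Cai and Guo 2017). Dense coefficients can be handled if the relevant row of the precision matrix is sparse, but consistent testing can fail otherwise (Bradic, Fan, and Zhu 2022).

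Nonlinear effects have been treated under assumptions of the same kind. Gregory, Mammen, and Wahl (2021) obtain oracle behavior for one component when both the model and certain projections among the covariates are sparse. Guo, Yuan, and Zhang (2019) need accurate estimates, or knowledge, of the nuisance function and of a conditional covariate law. Ferrere, Gamboa, and Loubes (2026) drop sparsity and recover the components from an accurate fit of the whole regression function. No such fit is available in a dense model with $d\gg n$.

We show that, under a Gaussian design, nonlinear effects can be found without consistently estimating the regression function or the precision matrix. We first learn a linear combination of the covariates whose covariance with $x_j$ is about one. Its covariances $r_i$ with the other covariates are all $O(\sqrt{\log d/n})$ and have bounded Euclidean norm. A linear score then has bias $\sum_{i\ne j} r_i\beta_i$, which can be of order one. A second-order score has bias of order at most $\sum_{i\ne j} r_i^2(\mathbb Eg_i^2)^{1/2}$, which is $O(\sqrt{\log d/n})$ however many components $g_i$ are nonzero.

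Under the design and moment bounds stated in the abstract, our contributions are as follows.

i) *Nonlinear discovery without sparsity.* We obtain finite-sample FDR control and, for $n\le d\le e^n$, the minimax detection rate (Theorems 1–3). The other components need not be smooth. The corresponding linear problem is unsolvable for $d\gg n^2$ (Theorem 4).

ii) *Estimation beyond the square-root barrier.* The nonlinear parts of all smooth components can be estimated simultaneously at the univariate rate plus $\sqrt{\log (dn)/n}$ (Theorem 5). With at most $s$ nonlinear variables and $n^3\le d\le e^{\sqrt n}$, we find the minimax rate for average curvature (Theorem 6). Its root-$n$ boundary is $s\asymp n/\log^{3/2}d$, compared with $\sqrt n/\log d$ for a slope.

Several tools are borrowed. Second-order Stein identities entered regression through Li (1992). Higher-order orthogonal scores are studied by Mackey, Syrgkanis, and Zadik (2018) and Escanciano and Terschuur (2026). Our decorrelation step is the exponentiated gradient method of Kivinen and Warmuth (1997), analyzed in the spirit of online multiaccuracy (Okoroafor, Kleinberg, and Kim 2025; Lu, Noarov, and Roth 2026). It solves a population version of the debiasing program of Javanmard and Montanari (2014). Choosing a test direction on a separate fold follows Lundborg et al. (2024). Theorem 3 uses the standard detection argument (Gayraud and Ingster 2012; Kotekal and Gao 2023), and Theorem 4 adapts the construction of Cai and Guo (2017) to FDR. To our knowledge, the sparsity-free upper bounds and the curvature rate are new.

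## Methodology

### Problem Setup

We observe $n\ge4$ i.i.d. copies of $(\mathbf x,y)$, where $\mathbf x\sim\mathcal N(0,\Sigma)$ lies in $\mathbb R^d$, $d\ge2$, and
$$\mathbb E[y\mid\mathbf x]=b+\sum_{j=1}^d g_j(x_j),\qquad \mathbb Eg_j(x_j)=0,\quad \mathbb Eg_j(x_j)^2<\infty. \tag{1}$$
The null set $\mathcal I_O$ contains the indices with $g_j=0$. The linear set $\mathcal I_L$ contains those with $g_j(t)=\beta_jt$ and $\beta_j\neq0$. The nonlinear set $\mathcal I_N$ contains the rest. For a selector $\hat{\mathcal I}$ of a target set $\mathcal I$,
$$\mathrm{FDR}=\mathbb E\frac{|\hat{\mathcal I}\setminus\mathcal I|}{|\hat{\mathcal I}|\vee1},\qquad \mathrm{Power}=\mathbb E\frac{|\hat{\mathcal I}\cap\mathcal I|}{|\mathcal I|\vee1}.$$

We measure nonlinearity on $[0,1]$; another bounded interval would only change constants. Write $\|\cdot\|$ for the norm of $L^2[0,1]$, and let
$$\mathcal T=\Big\{\psi\in L^2[0,1]:\int_0^1\psi(t)\,dt=\int_0^1t\psi(t)\,dt=0\Big\}.$$
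The *nonlinear part* $g_j^N$ is the orthogonal projection of $g_j|_{[0,1]}$ onto $\mathcal T$. The orthonormal Legendre polynomials $p_2,p_3,\dots$ on $[0,1]$ form a basis of $\mathcal T$. For an integer $\alpha\ge1$, let $W^\alpha(L)$ be the set of functions whose restriction to $[0,1]$ has a weak derivative satisfying $\|g^{(\alpha)}\|\le L$.

Split the sample into four folds of size $m=\lfloor n/4\rfloor$. For a nominal level $q\in(0,1)$, set
$$\ell=\log(8d^2n/q),\qquad \delta=\sqrt{\ell/m}.$$

### Decorrelating Variable Construction

Fix $j$, and let $\mathbf x^{(1)},\dots,\mathbf x^{(m)}$ be the covariates in the first fold. Put $\mathcal A=\{\pm e_1,\dots,\pm e_d\}$ and $R=1/(12\delta)$. For $t=1,\dots,m$, define a probability vector $\pi_t$ on $\mathcal A$ and vectors $v_t,G_t$ by
$$\pi_t(a)\propto\exp\Big(-\delta\sum_{t'<t}a^\top G_{t'}\Big),\qquad v_t=R\sum_{a\in\mathcal A}\pi_t(a)a,\qquad G_t=\mathbf x^{(t)}\mathbf x^{(t)\top}v_t-e_j. \tag{2}$$
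The output is $v=m^{-1}\sum_tv_t$, at a cost of $O(nd)$ operations. It need not be close to $\Sigma^{-1}e_j$.

### Second-Order Score

Let $u=v^\top\mathbf x-x_j$, and let $\hat\nu$ be the mean of $u^2$ over the second fold. For $\psi\in\mathcal T$, put $\Psi(t)=\int_0^t(t-t')\psi(t')\,dt'$. Both $\Psi$ and $\Psi'$ vanish at $0$ and $1$. Extend $\psi$ and $\Psi$ by zero outside $[0,1]$. With $\phi$ the standard normal density, define
$$S_\psi=\frac{\psi(x_j)-2u\,\Psi'(x_j)+(u^2-\hat\nu)\,\Psi(x_j)}{\phi(x_j)}. \tag{3}$$
The first term extracts $\int_0^1g_j\psi$ from $y$. The other two terms make the contribution of each remaining component quadratic in a small covariance.

### DS-LAND

We call the procedure *Decorrelated Scores for LAND*. Let $\hat a_k$ be the mean of $yS_{p_k}$ over the third fold. For $M=2,\dots,n$, set
$$\hat\psi_M=\sum_{k=2}^M\hat a_kp_k\Big/\Big(\sum_{k=2}^M\hat a_k^2\Big)^{1/2}, \tag{4}$$
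with $\hat\psi_M=p_2$ if the denominator vanishes.

The *clipped mean* of $Z_1,\dots,Z_m$ is their average after each is clipped to $[-1/\delta,1/\delta]$. Let $T_{j,M}$ be the clipped mean of $yS_{\hat\psi_M}$ over the fourth fold. With $C_0$ the constant of Proposition 1 below, select
$$\hat{\mathcal I}_N=\Big\{j:\max_{2\le M\le n}T_{j,M}>(2C_0+1)\delta\Big\}. \tag{5}$$

### Algorithm

> **Algorithm 1: DS-LAND procedure**
>
> **Input:** the data, the level $q$, and the eigenvalue bound $K$. If $\delta>1$, return the empty set. Otherwise run Steps 1–4 for each $j$.
>
> **Step 1:** compute $v$ from the first fold by (2).
>
> **Step 2:** compute $\hat\nu$ from the second fold.
>
> **Step 3:** compute the directions (4) from the third fold.
>
> **Step 4:** compute the statistics $T_{j,M}$ from the fourth fold.
>
> **Output:** the set (5).

The procedure does not use the smoothness of any component.

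## Theoretical Analysis

All proofs are in the Appendix. Positive constants $c,C$ depend at most on $K$ and, where these appear, on $\alpha$ and $L$.

### FDR Analysis

**Assumption 1 (Design).** *The matrix $\Sigma$ has unit diagonal and eigenvalues in $[1/K,K]$, for a known $K\ge2$.*

**Assumption 2 (Moments).** *Model (1) holds, $\mathbb Ey^4\le1$, and $\mathbb E[y^4\mid x_j=t]\le1$ for every $j$ and almost every $t\in[0,1]$.*

Let $\mathcal P$ be the class of laws satisfying both assumptions.

**Remark 1.** Any known moment bound reduces to Assumption 2 by rescaling $y$. Such a bound holds, for example, if $b$ and $\sum_j\mathrm{Lip}(g_j)^2$ are bounded and the noise is independent with bounded fourth moment. Heteroscedastic noise and discrete responses are also allowed.

**Lemma 1 (Decorrelation).** *Under Assumption 1, with probability at least $1-(2d+1)e^{-\ell}$,*
$$\|\Sigma v-e_j\|_\infty\le8K\delta,\qquad v^\top\Sigma v\le8K.$$

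**Proposition 1 (Dimension-free bias).** *There is a constant $C_0$, depending only on $K$, with the following property. Suppose Assumptions 1 and 2 hold and $\delta\le1$. For each $j$ there is an event $\mathcal E_j$, determined by the first two folds and of probability at least $1-(2d+3)e^{-\ell}$, on which, for all $\psi\in\mathcal T$,*
$$\Big|\mathbb E[yS_\psi]-\int_0^1g_j\psi\Big|\le C_0\delta\|\psi\|,\qquad \mathbb E[y^2S_\psi^2]\le C_0\|\psi\|^2.$$
*The expectations are over a new observation, with the first two folds held fixed.*

**Theorem 1 (FDR control of DS-LAND).** *For every $n\ge4$, $d\ge2$, $q\in(0,1)$ and every law in $\mathcal P$,*
$$\mathrm{FDR}(\hat{\mathcal I}_N)\le\mathbb P(\hat{\mathcal I}_N\not\subseteq\mathcal I_N)\le q.$$

### Power Analysis

**Theorem 2 (Power of DS-LAND).** *Let $\varepsilon_n=(\sqrt\ell/n)^{2\alpha/(4\alpha+1)}+\sqrt{\ell/n}$ and $A>0$. For every law in $\mathcal P$, and every $j$ with $g_j\in W^\alpha(L)$ and $\|g_j^N\|\ge A\varepsilon_n$,*
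$$\mathbb P(j\in\hat{\mathcal I}_N)\ge1-C/A-q/d.$$
*If $\mathcal I_N$ is nonempty and all its members satisfy these conditions, the same bound holds for $\mathrm{Power}(\hat{\mathcal I}_N)$.*

**Theorem 3 (Optimality).** *Let $2\le d\le e^n$, and let $\hat{\mathcal I}$ be any selector of $\mathcal I_N$ with FDR at most $q$ over $\mathcal P$. There is a law in $\mathcal P$ with $\Sigma=I$ and a single nonzero component $g_j\in W^\alpha(L)$ such that*
$$\|g_j^N\|\ge c\Big\{\big(\sqrt{\log d}/n\big)^{2\alpha/(4\alpha+1)}+\sqrt{\log d/n}\Big\},\qquad \mathbb P(j\in\hat{\mathcal I})\le q+d^{-1/4}.$$

**Remark 2.** For fixed $q$ and $n\le d\le e^n$, the two rates agree. Dense signals and an unknown dense covariance therefore cost only a constant factor. In this range, $\varepsilon_n$ is never of larger order than the signal level $n^{-\alpha/(2\alpha+1)}+\sqrt{\log d/n}$ assumed by Wang et al. (2025). It is polynomially smaller when $d$ is polynomial in $n$.

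### Linear Variables

**Theorem 4 (Linear discovery fails).** *There is an absolute constant $\beta>0$ with the following property. Let $\hat{\mathcal I}$ be any selector of $\mathcal I_L$, or of $\mathcal I_L\cup\mathcal I_N$, with FDR at most $q$ over $\mathcal P$. There is a Gaussian linear model in $\mathcal P$ with $\Sigma=I$ and $\mathbb E[y\mid\mathbf x]=\beta x_1$ under which*
$$\mathbb P(1\in\hat{\mathcal I})\le q+10n/\sqrt d.$$

Thus, when $d\gg n^2$ and $\log d=o(n)$, vanishing smooth nonlinear effects can be discovered while a constant slope cannot. Theorem 4 covers every procedure based on the $n$ observations, including knockoffs generated from an estimated covariance.

**Remark 3 (Other margins).** Suppose the observed covariates are $F_j(x_j)$ for known strictly increasing maps $F_j$. The normal distribution function, for example, gives covariates that are uniform on $[0,1]$. Suppose $\|F_j^N\|>0$ and $\delta\le1$. If component $j$ is linear in the observed covariate with slope $\beta_j$, then $\int_0^1g_j\psi=\beta_j\|F_j^N\|$ for $\psi=F_j^N/\|F_j^N\|$. Proposition 1 and Lemma 3 below then estimate all such slopes within $(2C_0+1)\delta/\|F_j^N\|$, with probability at least $1-q$. The obstruction in Theorem 4 concerns effects that are linear on the Gaussian scale.

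### Estimation Analysis

**Theorem 5 (Simultaneous estimation).** *Given $\alpha$ and $q$, there are estimators $\hat g_j^N$ such that, for every law in $\mathcal P$, with probability at least $1-q$,*
$$\max_{j:\,g_j\in W^\alpha(L)}\|\hat g_j^N-g_j^N\|\le C\big\{n^{-\alpha/(2\alpha+1)}+\sqrt{\ell/n}\big\}.$$

The first term is the univariate rate that Stone (1985) obtained for additive models of fixed dimension.

For a single parameter we can determine the exact role of sparsity. Define the *average curvature*
$$\kappa_j=\mathbb E[(x_j^2-1)g_j(x_j)],$$
which equals $\mathbb Eg_j''(x_j)$ for regular $g_j$. Let $\mathcal P_s$ consist of the laws in $\mathcal P$ with $|\mathcal I_N|\le s$. The number of linear variables remains unrestricted.

**Theorem 6 (Minimax rate for curvature).** *Let $n$ exceed an absolute constant, $n^3\le d\le e^{\sqrt n}$ and $1\le s\le d$. Put*
$$\varrho=n^{-1/2}+\min\{s,\,n/\log d\}\,(\log d/n)^{3/2}.$$

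*i) There is an estimator $\hat\kappa_j$, not depending on $s$, such that for all $A\ge1$,*
$$\sup_{\mathcal P_s}\mathbb P(|\hat\kappa_j-\kappa_j|>CA\varrho)\le A^{-2}+d^{-1}.$$

*ii) Every estimator satisfies $\sup_{\mathcal P_s}\mathbb P(|\hat\kappa_j-\kappa_j|\ge c\varrho)\ge1/4$.*

In this range, the root-$n$ rate is attainable if and only if $s=O(n/\log^{3/2}d)$. With no sparsity at all, the minimax rate is $\sqrt{\log d/n}$.

## Conclusion

Under a well-conditioned Gaussian design with unknown covariance, nonlinear variables can be discovered at the optimal rate without sparsity, in dimensions where linear variables cannot be discovered at all.

The results have limits. They use known eigenvalue and moment bounds. They also use joint normality, which cannot be weakened to normal margins (Remark 4 in the Appendix). The threshold constant is conservative, and we report no experiments. Theorem 4 does not address dimensions between $n$ and $n^2$.

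## Appendix: Proofs

### Two Standard Facts

Let $H_k$ be the orthonormal Hermite polynomials, and write $g_i=\sum_{k\ge1}\theta_{ik}H_k$. Let $\Sigma^{\circ k}$ denote the entrywise $k$th power of $\Sigma$.

**Lemma 2** (see also Guo and Zhang 2022). *Under Assumptions 1 and 2, each $\Sigma^{\circ k}$, $k\ge1$, has eigenvalues in $[1/K,K]$. Moreover, $\sum_i\mathbb Eg_i(x_i)^2\le K$, and $|\Sigma_{ij}|\le1-1/K$ for $i\ne j$.*

*Proof.* Apply the Schur product theorem to $(\Sigma-I/K)\circ\Sigma^{\circ(k-1)}$ and $(KI-\Sigma)\circ\Sigma^{\circ(k-1)}$. This gives the first claim. Since $\mathbb E[H_k(x_i)H_l(x_j)]=\mathbf 1\{k=l\}\Sigma_{ij}^k$,
$$1\ge\mathrm{Var}\,\mathbb E[y\mid\mathbf x]=\sum_k\theta_{\cdot k}^\top\Sigma^{\circ k}\theta_{\cdot k}\ge K^{-1}\sum_{i,k}\theta_{ik}^2.$$
The last claim follows by considering $2\times2$ principal submatrices. ∎

**Lemma 3** (after Catoni 2012). *Let $T$ be the clipped mean of $m$ i.i.d. copies of $Z$, where $\mathbb EZ^2\le V$. Each of the events $\pm(T-\mathbb EZ)>(1+V)\delta$ has probability at most $e^{-\ell}$.*

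*Proof.* If $\bar z$ is $z$ clipped to $[-1,1]$, then $e^{\bar z}\le1+z+z^2$. Hence $\mathbb Ee^{m\delta T}\le\exp(m\delta\,\mathbb EZ+m\delta^2V)$. Apply Markov's inequality with $\ell=m\delta^2$, and repeat for $-Z$. ∎

### Proof of Lemma 1

Put $\omega_t=v_t^\top\Sigma v_t$ and $\mu_t=\Sigma v_t-e_j$. Let $\mathbb E_t$ denote expectation given the observations before time $t$. Since $|\Sigma_{ik}|\le1$, we have $\sqrt{\omega_t}\le\|v_t\|_1\le R$, and so $\delta\sqrt{\omega_t}\le1/12$.

For $a\in\mathcal A$, the variable $a^\top(G_t-\mu_t)$ is conditionally a centered product of two jointly Gaussian variables with variances $1$ and $\omega_t$. If their correlation is $\rho$, it has the law of
$$\sqrt{\omega_t}\,\Big\{\tfrac{1+\rho}2(Z_1^2-1)-\tfrac{1-\rho}2(Z_2^2-1)\Big\}$$
for independent standard normals $Z_1,Z_2$. Since $\log\mathbb Ee^{\lambda(Z_1^2-1)}\le2\lambda^2$ for $|\lambda|\le1/4$,
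$$\mathbb E_t\exp\{\pm\delta a^\top(G_t-\mu_t)\}\le e^{2\delta^2\omega_t}. \tag{6}$$

Next, $\|\mu_t\|_\infty\le1+\sqrt{\omega_t}$. Also $e_j^\top v_t\le\sqrt{K\omega_t}$, so $v_t^\top\mu_t\ge(\omega_t-K)/2$. Hoeffding's lemma under $\pi_t$, together with $\delta/R=12\delta^2$, gives
$$\sum_a\pi_t(a)e^{-\delta a^\top\mu_t}\le\exp\big\{-12\delta^2v_t^\top\mu_t+\delta^2(1+\omega_t)\big\}\le e^{\delta^2(6K+1-5\omega_t)}. \tag{7}$$

Define
$$W_t=\frac1{2d}\sum_a\exp\Big(-\delta\sum_{t'\le t}a^\top G_{t'}\Big),\qquad\text{so that}\qquad \frac{W_t}{W_{t-1}}=\sum_a\pi_t(a)e^{-\delta a^\top G_t}.$$
By (6) and (7), the process $W_t\exp\{\delta^2\sum_{t'\le t}(3\omega_{t'}-6K-1)\}$ is a nonnegative supermartingale starting at $1$. We apply Markov's inequality and use $\log(2d)\le\ell=m\delta^2$. With probability at least $1-e^{-\ell}$,
$$-\delta\sum_ta^\top G_t+3\delta^2\sum_t\omega_t\le(6K+3)\ell\qquad\text{for all }a\in\mathcal A.$$
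By (6) and a union bound, with probability at least $1-2de^{-\ell}$,
$$\delta\sum_ta^\top(G_t-\mu_t)-2\delta^2\sum_t\omega_t\le\ell\qquad\text{for all }a\in\mathcal A.$$
Add these inequalities, divide by $m\delta^2$, and maximize over $a$. This yields
$$\frac{\|\Sigma v-e_j\|_\infty}{\delta}+\frac1m\sum_t\omega_t\le6K+4\le8K.$$
Finally, $v^\top\Sigma v\le m^{-1}\sum_t\omega_t$ by convexity. ∎

### Proof of Proposition 1

Let $\nu=\mathbb Eu^2$. Take $\mathcal E_j$ to be the event of Lemma 1 intersected with $\{|\hat\nu-\nu|\le4\delta\nu\}$. The latter fails with probability at most $2e^{-\ell}$, by the bounds $\mathbb P(\chi_m^2-m\ge2\sqrt{m\ell}+2\ell)\le e^{-\ell}$ and $\mathbb P(m-\chi_m^2\ge2\sqrt{m\ell})\le e^{-\ell}$ (Laurent and Massart 2000). Work on $\mathcal E_j$.

*Step 1: an idealized score.* Put $\eta=(\Sigma v)_j-1$ and $u_*=u-\eta x_j$. Then $|\eta|\le8K\delta$. The variable $u_*$ is the residual of $v^\top\mathbf x$ after regression on $x_j$. It is therefore independent of $x_j$, with variance $\nu_*=\nu-\eta^2\le8K$.

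Let $S^*$ be the score (3) with $(u,\hat\nu)$ replaced by $(u_*,\nu_*)$. On $[0,1]$ we have $|\Psi|,|\Psi'|\le\|\psi\|$ and $1/\phi\le5$. Consequently,
$$|S_\psi-S^*|\le C\delta(1+|u_*|)\|\psi\|,\qquad |S_\psi|\le C(1+u_*^2)\big(|\psi(x_j)|+\|\psi\|\big)\mathbf 1\{x_j\in[0,1]\}.$$
The first bound gives $|\mathbb E[y(S_\psi-S^*)]|\le C\delta\|\psi\|$. By Cauchy–Schwarz and Assumption 2, $\mathbb E[y^2(1+u_*^2)^2\mid x_j]\le C$ when $x_j\in[0,1]$. The second bound therefore gives $\mathbb E[y^2S_\psi^2]\le C\|\psi\|^2$.

Since $\mathbb E[S^*\mid x_j]=\psi(x_j)/\phi(x_j)$, we have $\mathbb ES^*=0$ and $\mathbb E[g_j(x_j)S^*]=\int_0^1g_j\psi$. It remains to bound the contributions of the other components.

*Step 2: an exact identity.* Define
$$r_i=\mathrm{Cov}(x_i,x_j+u_*)=(\Sigma v)_i-\eta\Sigma_{ij}.$$
For any $w$, we have $\|\Sigma w\|_2^2\le Kw^\top\Sigma w$. Together with Lemma 1, this gives
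$$\max_{i\ne j}|r_i|\le16K\delta,\qquad \|r\|_2^2\le K(1+\nu_*)\le9K^2. \tag{8}$$

Fix $i\ne j$, and put $\rho=\Sigma_{ij}$ and $\gamma=r_i-\rho$. Tilt the law of $\mathbf x$ by $e^{\lambda x_i-\lambda^2/2}$. Under the tilted law, $x_j$ and $u_*$ remain independent with unchanged variances, and their means become $\lambda\rho$ and $\lambda\gamma$. Integrating by parts, with no boundary terms,
$$\begin{aligned}\mathbb E[e^{\lambda x_i-\lambda^2/2}S^*]&=\int_0^1\big\{\Psi''-2\lambda\gamma\Psi'+\lambda^2\gamma^2\Psi\big\}(t)\,e^{\lambda\rho t-\lambda^2\rho^2/2}\,dt\\&=\lambda^2(\rho+\gamma)^2\int_0^1\Psi(t)\,e^{\lambda\rho t-\lambda^2\rho^2/2}\,dt.\end{aligned}$$
Expand both sides using $e^{\lambda t-\lambda^2/2}=\sum_k\lambda^kH_k(t)/\sqrt{k!}$, which converges in Gaussian $L^2$. Comparing coefficients gives $\mathbb E[H_1(x_i)S^*]=0$ and
$$\mathbb E[H_k(x_i)S^*]=r_i^2\sqrt{k(k-1)}\;\Sigma_{ij}^{\,k-2}\int_0^1\Psi H_{k-2},\qquad k\ge2. \tag{9}$$

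*Step 3: summation.* By Lemma 2,
$$\sqrt{k(k-1)}\,|\Sigma_{ij}|^{k-2}\le2(k-1)(1-1/K)^{k-2}\le2K.$$
Bessel's inequality gives $\sum_k(\int_0^1\Psi H_k)^2\le\int_0^1\Psi^2/\phi\le5\|\psi\|^2$. Thus (9) implies
$$|\mathbb E[g_i(x_i)S^*]|\le2\sqrt5K\,\|\psi\|\,r_i^2\,(\mathbb Eg_i^2)^{1/2}.$$
By (8) and Lemma 2,
$$\sum_{i\ne j}r_i^2(\mathbb Eg_i^2)^{1/2}\le\max_{i\ne j}|r_i|\;\|r\|_2\,\Big(\sum_i\mathbb Eg_i^2\Big)^{1/2}\le48K^{5/2}\delta.$$
Combining this with Step 1 proves the proposition. ∎

### Proof of Theorem 1

If $\delta>1$, nothing is selected. Otherwise take $j\notin\mathcal I_N$, so that $\int_0^1g_j\psi=0$ for all $\psi\in\mathcal T$. Condition on the first three folds, within $\mathcal E_j$. Each $\hat\psi_M$ is then a fixed unit vector in $\mathcal T$.

Proposition 1 and Lemma 3 show that $T_{j,M}>(2C_0+1)\delta$ has conditional probability at most $e^{-\ell}$. Hence
$$\mathbb P(j\in\hat{\mathcal I}_N)\le(2d+3+n)e^{-\ell}\le q/d.$$
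Sum over $j$, and note that the false discovery proportion is at most $\mathbf 1\{\hat{\mathcal I}_N\not\subseteq\mathcal I_N\}$. ∎

### Proof of Theorem 2

We use the Legendre approximation bound (Canuto and Quarteroni 1982):
$$\sum_{k>M}\Big(\int_0^1gp_k\Big)^2\le CM^{-2\alpha}\qquad\text{for }g\in W^\alpha(L),\ M\ge\alpha. \tag{10}$$

We may assume that $A$ exceeds any given constant, since otherwise the claim is vacuous. Lemma 2 gives $A\varepsilon_n\le\|g_j^N\|\le\sqrt{5K}$, so $\varepsilon_n$ is small. In particular $\delta\le1$, and
$$M=\big\lceil(n/\sqrt\ell)^{2/(4\alpha+1)}\big\rceil$$
lies between $\alpha+1$ and $n$. This choice satisfies
$$M^{-\alpha}\le\varepsilon_n,\qquad m^{-1/2}\le\delta\le C\varepsilon_n,\qquad \delta\sqrt{M/m}\le C\varepsilon_n^2.$$
Let $a=(\int_0^1g_jp_k)_{k=2}^M$. By (10), $\|a\|_2\ge A\varepsilon_n/2$.

Condition on the first two folds, within $\mathcal E_j$. By Proposition 1, $\hat a=a+\Delta+z$. Here $\|\Delta\|_2\le C_0\delta\le\|a\|_2/4$, and $z$ is centered with covariance at most $C_0I/m$. By the Chebyshev and Markov inequalities, with probability at least $1-C/A$,
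$$|z^\top a|\le\|a\|_2^2/4,\qquad \|z\|_2^2\le AM/m.$$
On this event,
$$\int_0^1g_j\hat\psi_M=\frac{\hat a^\top a}{\|\hat a\|_2}\ge\frac{\|a\|_2^2/2}{2\|a\|_2+\sqrt{AM/m}}\ge c\min\{A,A^{3/2}\}\,\delta>(4C_0+2)\delta.$$
Proposition 1 and Lemma 3 then give $T_{j,M}>(2C_0+1)\delta$, except with probability $e^{-\ell}$. The total failure probability is at most $C/A+(2d+4)e^{-\ell}\le C/A+q/d$. ∎

### Proof of Theorem 3

Fix a smooth function $B\in\mathcal T$, compactly supported in $(0,1)$, with $\|B\|=1$. For $\zeta\in\{\pm1\}^M$, let
$$g_\zeta(t)=\tau\sum_{l=1}^M\zeta_lB(Mt-l+1),\qquad t\in[0,1].$$
Extend $g_\zeta$ to an odd function vanishing outside $[-1,1]$. Then $\|g_\zeta^N\|=\tau$. If $\tau\le cM^{-\alpha}$ with $c$ small, then also $|g_\zeta|\le1$ and $g_\zeta\in W^\alpha(L)$.

Take $\Sigma=I$ and $y\in\{\pm1\}$. Under the null, $\mathbb E[y\mid\mathbf x]=0$. Under the alternative, $\mathbb E[y\mid\mathbf x]=g_\zeta(x_j)$, with $j$ and $\zeta$ drawn uniformly. All these laws belong to $\mathcal P$.

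The likelihood ratio of one observation is $1+yg_\zeta(x_j)$. The null expectation of a product of two such ratios is $1$ for different indices $j$. For equal indices it is $1+\sum_l\zeta_l\zeta_l'c_l$, where $0\le c_l\le\tau^2/M$. The chi-square divergence of the $n$-sample mixture from the null is therefore at most
$$d^{-1}\cosh^M(n\tau^2/M)\le d^{-1}\exp\big(\min\{n\tau^2,\ n^2\tau^4/(2M)\}\big).$$
For small $c$, this is at most $d^{-1/2}$ under either of the choices
$$M=1,\ \ \tau=c\sqrt{\log d/n}\qquad\text{or}\qquad M=\big\lceil(n/\sqrt{\log d})^{2/(4\alpha+1)}\big\rceil,\ \ \tau=cM^{-\alpha}.$$
Use the choice with the larger $\tau$. Under the null, FDR control means $\mathbb P(\hat{\mathcal I}\ne\emptyset)\le q$. Under the mixture, and hence under one of its members, this probability is at most $q+d^{-1/4}$. ∎

### A Hidden-Set Construction

Let $h$ be $1$-Lipschitz with mean zero under $\mathcal N(0,1)$. Suppose $1\le s\le d-1$ and $s\tau^2\le1/32$. For $J\subseteq\{2,\dots,d\}$ with $|J|=s$, define $P_J$ by taking $x_2,\dots,x_d,z,z'$ to be independent standard normals and setting
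$$x_1=\tau\sum_{i\in J}x_i+\sqrt{1-s\tau^2}\,z,\qquad y=c_*\Big(\tau\sum_{i\in J}h(x_i)+z'\Big).$$
The law of $(x_1,y)$ does not depend on $J$. Under $Q$, let $(x_1,y)$ have this law, and let $x_2,\dots,x_d$ be standard normals independent of it and of each other. Write $\Lambda_J=dP_J^{\otimes n}/dQ^{\otimes n}$.

**Lemma 4.** *For a sufficiently small absolute constant $c_*>0$, the laws $P_J$ and $Q$ belong to $\mathcal P$, and*
$$\mathbb E_Q[\Lambda_J\Lambda_{J'}]\le\exp(16n\tau^2|J\cap J'|).$$

*Proof.* Under $P_J$, the eigenvalues of $\Sigma$ lie in $[1-\tau\sqrt s,1+\tau\sqrt s]\subset[1/2,2]$. The response is a centered, $2c_*$-Lipschitz function of a standard Gaussian vector, and each $x_i$ is a unit linear form in that vector. Resetting this form to $t\in[0,1]$ generates the conditional law given $x_i=t$, and changes $y$ by at most $2c_*|x_i-t|$. Assumption 2 follows for small $c_*$. Under $Q$ we have $\Sigma=I$ and $\mathbb E[y\mid\mathbf x]=\mathbb E[y\mid x_1]$, and the moment bounds are inherited from $P_J$.

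Put $w=(x_1,y/c_*)$, and write $\xi_U=\tau\sum_{i\in U}(x_i,h(x_i))$ for an index set $U$. Under $P_J$, given $x_2,\dots,x_d$,
$$w\sim\mathcal N(\xi_J,D),\qquad D=\mathrm{diag}(1-s\tau^2,1)\succeq I/2.$$
Let $f$ denote densities of $w$ under $P_J$. The likelihood ratio of one observation is $f(w\mid x_J)/f(w)$.

Take $U=J\cap J'$. After integrating out the coordinates in $J\setminus U$ and $J'\setminus U$, the $Q$-expectation of the product of two such ratios equals
$$\mathbb E\int\frac{f(w\mid x_U)^2}{f(w)}\,dw.$$
Let $\xi_U'$ be an independent copy of $\xi_U$. The density $f(w\mid x_U)$ is a mixture of $\mathcal N(\xi_U+\xi_{J\setminus U},D)$ over $\xi_{J\setminus U}$. The density $f(w)$ is a mixture of $\mathcal N(\xi_U'+\xi_{J\setminus U},D)$ over $\xi_U'$ and $\xi_{J\setminus U}$. By joint convexity of $(a,b)\mapsto a^2/b$, the last display is at most
$$\mathbb E\exp\{(\xi_U-\xi_U')^\top D^{-1}(\xi_U-\xi_U')\}\le\mathbb E\exp\big(2\|\xi_U-\xi_U'\|_2^2\big).$$
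By Gaussian concentration, each coordinate of $\xi_U-\xi_U'$ is centered and sub-Gaussian with variance proxy $2|U|\tau^2$. Cauchy–Schwarz bounds the right side by $(1-16|U|\tau^2)^{-1/2}\le e^{16|U|\tau^2}$. Take the $n$th power. ∎

For independent uniform $J$ and $J'$, let $N=|J\cap J'|$. Hoeffding's (1963) comparison of sampling with and without replacement gives, for $\lambda\ge0$,
$$\mathbb Ee^{\lambda N}\le\Big(1+\frac{se^\lambda}{d-1}\Big)^s\le\exp\Big(\frac{s^2e^\lambda}{d-1}\Big). \tag{11}$$

### Proof of Theorem 4

The claim is trivial if $d\le100n^2$. Otherwise, apply Lemma 4 with $h(t)=t$, $s=n$ and $\tau^2=1/(32n)$. Then $Q$ is a Gaussian linear model with $\Sigma=I$ and $\mathbb E[y\mid\mathbf x]=(c_*/32)x_1$. Under $P_J$, we have $\mathcal I_L=J$ and $\mathcal I_N=\emptyset$.

Let $\bar\Lambda$ and $\bar\Lambda_i$ be the averages over $J$ of $\Lambda_J$ and $\mathbf 1\{i\in J\}\Lambda_J$. Under $P_J$, the false discovery proportion is
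$$\mathbf 1\{\hat{\mathcal I}\ne\emptyset\}-\frac{|\hat{\mathcal I}\cap J|}{|\hat{\mathcal I}|\vee1}.$$
Averaging the FDR constraints over $J$ yields
$$q\ge\mathbb E_Q\big[\bar\Lambda\,\mathbf 1\{\hat{\mathcal I}\ne\emptyset\}\big]-\mathbb E_Q\max_i\bar\Lambda_i.$$
Therefore
$$Q^{\otimes n}(1\in\hat{\mathcal I})\le q+\big(\mathbb E_Q\bar\Lambda^2-1\big)^{1/2}+\Big(\sum_i\mathbb E_Q\bar\Lambda_i^2\Big)^{1/2}.$$
By Lemma 4, the quantities under the square roots are at most $\mathbb Ee^{N/2}-1$ and $\mathbb E[Ne^{N/2}]$, respectively. Both are at most $\mathbb Ee^{3N/2}-1$, which is at most $5n^2/d$ by (11). ∎

**Remark 4 (Normal margins do not suffice).** Let $F$ be the decreasing bijection of $[0,1]$ that preserves the measure $\phi(t)\,dt$, extended by the identity outside $[0,1]$. It is an involution, and on $[0,1]$ it is smooth and not affine. Replace $x_1$ by $F(x_1)$ in the preceding proof. All margins remain standard normal, and the eigenvalue and moment bounds still hold.

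Under each $P_J$ there is no nonlinear variable. Under $Q$, the design is still $\mathcal N(0,I)$, but $g_1=(c_*/32)F$ is nonlinear. The likelihood ratios are unchanged. Hence any selector of $\mathcal I_N$ that controls the FDR for all these designs has power at most $q+10n/\sqrt d$ under $Q$.

### Proof of Theorem 5

We use the following result of Lugosi and Mendelson (2019), which Hopkins (2020) attains in polynomial time. Suppose $1\le\ell\le cm$. The mean of $m$ i.i.d. vectors with unknown covariance $\Gamma$ can be estimated, with probability at least $1-e^{-\ell}$, to Euclidean error
$$C\Big\{\sqrt{\mathrm{tr}(\Gamma)/m}+\sqrt{\|\Gamma\|_{\rm op}\,\ell/m}\Big\}.$$

If $\delta$ exceeds a small constant, the zero estimator suffices, because $\|g_j^N\|\le\sqrt{5K}$. Otherwise let $M=\alpha+\lceil n^{1/(2\alpha+1)}\rceil$, and apply this mean estimator to $(yS_{p_k})_{k=2}^M$ on the third fold. Use its output as the Legendre coefficients of $\hat g_j^N$.

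On $\mathcal E_j$, Proposition 1 gives $\Gamma\preceq C_0I$ and a bias of Euclidean norm at most $C_0\delta$. With (10), the error is at most $C(\sqrt{M/m}+\delta+M^{-\alpha})$. A union bound over $j$ gives failure probability at most $d(2d+4)e^{-\ell}\le q$. ∎

### Proof of Theorem 6

*Part i).* Take $q=1/d$, so that $\delta\asymp\sqrt{\log d/n}$, $\delta\le1$ and $\delta^2\le Cn^{-1/2}$. Let $v^{(i)}$ be the output of (2) for index $i$. Put $V_i=(\mathbf x^\top v^{(i)})^2$ and $r^{(i)}=\Sigma v^{(i)}$. Gaussian conditioning gives
$$\mathbb E[V_i-\mathbb EV_i\mid x_k]=(r^{(i)}_k)^2(x_k^2-1),$$
and hence
$$\mathrm{Cov}(y,V_i)=\sum_k(r_k^{(i)})^2\kappa_k. \tag{12}$$
On the event of Lemma 1, $\|r^{(i)}-e_i\|_\infty\le8K\delta$ and $\|r^{(i)}\|_2^2\le8K^2$. Lemma 2 gives $\|\kappa\|_2^2\le2K$. As in Step 3 of Proposition 1, it follows that $|\mathrm{Cov}(y,V_i)-\kappa_i|\le C\delta$.

Pair the observations of the second and third folds. Let $\tilde\kappa_i$ be the clipped mean of $(y-y')(V_i-V_i')/2$ over these pairs. This variable has mean $\mathrm{Cov}(y,V_i)$ and bounded second moment. By Lemmas 1 and 3, with probability at least $1-1/d$, the conclusion of Lemma 1 holds for all $i$ and
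$$\max_i|\tilde\kappa_i-\kappa_i|\le C_1\delta,$$
where $C_1$ depends only on $K$. Work on this event.

Soft-threshold $\tilde\kappa_i$ at $C_1\delta$ to obtain $\bar\kappa_i$. Then
$$|\bar\kappa_i|\le|\kappa_i|,\qquad |\bar\kappa_i-\kappa_i|\le\min\{|\kappa_i|,2C_1\delta\}.$$
In particular, at most $s$ of these errors are nonzero. Set
$$\bar y=y-\tfrac12\sum_i\bar\kappa_i(x_i^2-1).$$
Let $\hat\kappa_j$ be $\bar\kappa_j$ plus the unbiased sample covariance of $\bar y$ and $V_j$ over the fourth fold.

Apply (12) to $\bar y$, writing $r=r^{(j)}$. The conditional bias of $\hat\kappa_j$ is
$$(r_j^2-1)(\kappa_j-\bar\kappa_j)+\sum_{i\ne j}r_i^2(\kappa_i-\bar\kappa_i).$$
Its absolute value is at most $C\delta^2+C\delta\min\{s\delta^2,1\}\le C\varrho$.

The polynomial subtracted from $y$ is centered, has degree two, and has variance $\bar\kappa^\top\Sigma^{\circ2}\bar\kappa/2\le K^2$. Equivalence of moments for Gaussian polynomials of fixed degree gives $\mathbb E\bar y^4\le C$ and $\mathbb EV_j^4\le C$. The conditional variance of $\hat\kappa_j$ is therefore at most $C/m$. Chebyshev's inequality completes part i).

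*Part ii).* By symmetry, take $j=1$. Let $h(t)=\cos t-e^{-1/2}$. For standard normal $Z$, we have $\mathbb E[(Z^2-1)h(Z)]=-e^{-1/2}$.

Apply Lemma 4 with sets of size $s'=\min\{s,\lfloor n/\log d\rfloor\}$ and with $\tau^2=\log d/(96n)$. All the resulting laws lie in $\mathcal P_s$. Under each $P_J$, $\kappa_1=0$. Under $Q$,
$$\kappa_1=\mathbb E[(x_1^2-1)y]=-c_*e^{-1/2}s'\tau^3.$$
Since $s'^2\le d^{2/3}$, Lemma 4 and (11) bound the chi-square divergence of the mixture from $Q^{\otimes n}$ by
$$\exp\{s'^2d^{1/6}/(d-1)\}-1\le\exp(2d^{-1/6})-1.$$
For large $n$, the total variation distance is thus at most $1/2$. Under one of these laws, any estimator errs by at least $c_*e^{-1/2}s'\tau^3/2$ with probability at least $1/4$. This gives the second term of $\varrho$.

For the first term, take $\Sigma=I$ and $y\in\{\pm1\}$. Compare $\mathbb E[y\mid\mathbf x]=0$ with $\mathbb E[y\mid\mathbf x]=h(x_1)/(2\sqrt n)$. The curvatures differ by $e^{-1/2}/(2\sqrt n)$, and the chi-square divergence is at most $e^{1/4}-1$. The same two-point argument applies. The larger of the two bounds is at least $c\varrho$. ∎

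## References

Barber, R. F.; and Candès, E. J. 2015. Controlling the false discovery rate via knockoffs. *Annals of Statistics*, 43(5).

Bradic, J.; Fan, J.; and Zhu, Y. 2022. Testability of high-dimensional linear models with nonsparse structures. *Annals of Statistics*, 50(2).

Cai, T. T.; and Guo, Z. 2017. Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Annals of Statistics*, 45(2).

Candès, E.; Fan, Y.; Janson, L.; and Lv, J. 2018. Panning for gold: 'Model-X' knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society, Series B*, 80(3).

Canuto, C.; and Quarteroni, A. 1982. Approximation results for orthogonal polynomials in Sobolev spaces. *Mathematics of Computation*, 38.

Catoni, O. 2012. Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'IHP Probabilités et Statistiques*, 48(4).

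Dai, X.; Lyu, X.; and Li, L. 2023. Kernel knockoffs selection for nonparametric additive models. *Journal of the American Statistical Association*, 118(543).

Escanciano, J. C.; and Terschuur, J. R. 2026. The statistical cost of second-order orthogonality. arXiv:2611.25702.

Ferrere, B.; Gamboa, F.; and Loubes, J.-M. 2026. Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

Gayraud, G.; and Ingster, Y. 2012. Detection of sparse additive functions. *Electronic Journal of Statistics*, 6.

Gregory, K.; Mammen, E.; and Wahl, M. 2021. Statistical inference in sparse high-dimensional additive models. *Annals of Statistics*, 49(3).

Guo, Z.; Yuan, W.; and Zhang, C.-H. 2019. Decorrelated local linear estimator: Inference for non-linear effects in high-dimensional additive models. arXiv:1907.12732.

Guo, Z.; and Zhang, C.-H. 2022. Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stochastic Processes and their Applications*, 150.

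Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.

Hopkins, S. B. 2020. Mean estimation with sub-Gaussian rates in polynomial time. *Annals of Statistics*, 48(2).

Javanmard, A.; and Montanari, A. 2014. Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15.

Kivinen, J.; and Warmuth, M. K. 1997. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132(1).

Kotekal, S.; and Gao, C. 2023. Minimax signal detection in sparse additive models. arXiv:2304.09398.

Laurent, B.; and Massart, P. 2000. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28(5).

Li, K.-C. 1992. On principal Hessian directions for data visualization and dimension reduction. *Journal of the American Statistical Association*, 87.

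Lu, J.; Noarov, G.; and Roth, A. 2026. Calibrated multiaccuracy: Deterministic and randomized sample complexity. arXiv:2611.03305.

Lugosi, G.; and Mendelson, S. 2019. Sub-Gaussian estimators of the mean of a random vector. *Annals of Statistics*, 47(2).

Lundborg, A. R.; Kim, I.; Shah, R. D.; and Samworth, R. J. 2024. The projected covariance measure for assumption-lean variable significance testing. *Annals of Statistics*, 52(6).

Mackey, L.; Syrgkanis, V.; and Zadik, I. 2018. Orthogonal machine learning: Power and limitations. In *ICML*.

Okoroafor, P.; Kleinberg, R.; and Kim, M. P. 2025. Near-optimal algorithms for omniprediction. arXiv:2501.17205.

Stone, C. J. 1985. Additive regression and other nonparametric models. *Annals of Statistics*, 13(2).

Wang, H.; Song, B.; Deng, H.; and Chen, H. 2025. Knockoffs inference for partially linear models with automatic structure discovery. In *AAAI*.

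Zhang, H. H.; Cheng, G.; and Liu, Y. 2011. Linear or nonlinear? Automatic structure discovery for partially linear models. *Journal of the American Statistical Association*, 106(495).
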